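# Orthogonal NMF Clustering by Non-Convex Penalty Optimization Can Collapse from Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-convex penalty (NCP) method of Wang, Chang, Cui and Pang clusters data through an orthogonal non-negative matrix factorization (ONMF) model, using a penalty whose weight is raised gradually. Its known guarantees are feasibility and stationarity. We show that they cannot be extended to a guarantee of clustering quality. Fix any positive regularization weights, initial penalty and bound on the growth factor, and take any data set with at least $K$ distinct points. We embed the data in one more dimension, rescale and translate them, and append one constant sample. On the resulting nearly rank-one matrix, every global minimizer of the model induces an optimal K-means partition of the data. Yet the non-smooth NCP method, with its inner iterations run to convergence, returns at most one non-empty cluster from every initial point, including the global minimizer. The smooth NCP method fails in the same way whenever its first subproblem is solved to a local minimum. Hence no initialization or number of restarts gives the non-smooth method a finite approximation ratio, even on noiseless data.

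## I. Introduction

ONMF approximates a non-negative data matrix by a product $WH$ of non-negative factors, where the rows of $H$ are orthonormal. Each column of $H$ then has at most one positive entry, which names the cluster of that sample [2], [3].

Wang, Chang, Cui and Pang [1] proposed a scalable treatment of this model. They drop the normalization of the rows, add Frobenius regularizers, and penalize the columns of $H$ that have several positive entries. The penalty weight starts small and grows geometrically. Each subproblem is solved by proximal alternating linearized minimization (PALM) [4], started from the previous solution. The gradual increase is meant to reduce the dependence on the initial point, and the experiments in [1] support this. The theory there covers feasibility and stationarity only.

It is natural to ask whether more can be proved, at least for well-separated clusters, a good initial point, or an exactly solved first subproblem. We show that these assumptions do not suffice, even together.

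### A. Related Works

Later algorithms for non-negative orthogonality constraints include an exact penalty method [5] and a support-set method [6], both with stationarity guarantees. They keep the unit-norm constraints that [1] drops, and our examples do not apply to them. Charikar and Hu [7] gave a constant-factor approximation algorithm for unregularized ONMF, so guarantees of quality are attainable by other means.

The closest negative result that we know is due to Zhang [8]. He constructs spurious local minima of non-negative factorization for clusters of very unequal sizes, and suggests that normalization may prevent this kind of collapse. Spurious local minima of K-means are analyzed in [9], and failures of Lloyd's method under common initializations in [10]. These results exhibit bad initial points for descent on a fixed objective, where a start at the optimum still succeeds. In our examples for the non-smooth method, no initial point succeeds.

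Frobenius regularization can also remove components from the global minimizer itself [11], and the supplement of [1] reports zero rows for large regularization weights. On our instances the global minimizers keep all $K$ clusters.

We use three known tools: the balance between regularized factors [11], infinitesimal changes of basis in a non-negative factorization [12], and the gradient identity behind the conservation laws of [13].

### B. Contributions

We turn an arbitrary data set into an instance on which the model of [1] recovers an optimal K-means partition (Proposition 1), while the NCP methods lose all clusters but one (Theorems 1 and 2). The result for the smooth method assumes a local minimizer at the first stage. The result for the non-smooth method has no such assumption. Both follow the run until it stops, so they cover arbitrarily large penalty weights.

The proof first shows that an early stage must end near a one-cluster point. The harder part is to show that the run never leaves this point, although the optimal clustering has a lower objective value. For this we construct a potential function for the PALM iterates. It shows that the squared norm of the weak components stays small, no matter how many iterations are performed, until the penalty is large enough to freeze the assignment.

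**Synopsis:** Section II describes the method and the instances. Section III states the main results, and Section IV derives them from six lemmas. Section V concludes. The remaining proofs are in the appendices.

**Notation:** The $j$th column of a matrix $H$ is $h_j$, and its $k$th row, written as a column vector, is $\tilde h_k$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Inequalities and the positive part $[\cdot]^+$ are entrywise. We write $\mathbf 1$ for the all-one vector and $e_k$ for a coordinate vector.

## II. Data Clustering and the NCP Method

### A. ONMF Model and NCP Method

Let $X\in\mathbb R_+^{M\times N}$, $K\ge2$ and $\mu_w,\mu_h>0$. The clustering formulation of [1] is

$$
\begin{aligned}
\min_{W\in\mathbb R_+^{M\times K},\,H\in\mathbb R_+^{K\times N}}\ & F(W,H)=\|X-WH\|^2+\frac{\mu_w}{2}\|W\|^2+\frac{\mu_h}{2}\|H\|^2\\
\text{s.t. }\ &\text{each column of $H$ has at most one non-zero entry.}
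\end{aligned}\tag{1}
$$

Its penalized version is

$$
\min_{W,H\ge0}\ F(W,H)+\rho P_v(H),\tag{2}
$$

where the smooth method (SNCP, $v=2$) and the non-smooth method (NSNCP, $v=1$) use

$$
P_2(H)=\frac12\sum_j\big((\mathbf 1^\top h_j)^2-\|h_j\|^2\big),\qquad P_1(H)=\sum_j\big(\mathbf 1^\top h_j-\|h_j\|_\infty\big).
$$

A point is *stationary* for (2) if every feasible directional derivative is non-negative. This is d-stationarity in [1].

A PALM iteration takes a proximal gradient step in $H$ and then one in $W$; see (6) below. Let $L$ be the Lipschitz constant of the block gradient of the smooth part. In [1], each inverse step size must exceed $L/2$, or $L$ for the $H$-step of NSNCP. PALM then converges to a stationary point of (2) [1, Theorems 4 and 5]. We assume that the ratio of each inverse step size to this bound lies in a fixed interval $[\theta_1,\theta_2]\subset(1,\infty)$.

**Definition 1 (Run).** Fix $\rho_1>0$ and $\gamma>1$, and start from any $W^{(0)},H^{(0)}\ge0$. Stage $r$ applies PALM to (2) with $\rho=\rho_r$, starting from $(W^{(r-1)},H^{(r-1)})$, and outputs the stationary limit $(W^{(r)},H^{(r)})$. The run stops if this output is feasible for (1). Otherwise it continues with some $\rho_{r+1}\in[\rho_r,\gamma\rho_r]$, where $\rho_r\to\infty$ if the run never stops.

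Algorithm 1 of [1] takes $\rho_{r+1}=\gamma\rho_r$.

**Definition 2 (Collapse).** Row $i$ *dominates* $H$ if $H_{ij}>H_{kj}$ for all $k\ne i$ and all $j$. A run *collapses* if it stops and every stage output $H^{(r)}$, $r\ge1$, is zero or has a dominating row.

The final $H$ of a collapsing run has at most one non-zero row. Stopping at an earlier stage and rounding each column to its largest entry also gives at most one cluster.

### B. Proposed Instances

Let $y_1,\dots,y_{N-1}$ be any Euclidean data set with at least $K$ distinct points. Its optimal K-means partitions have $K$ non-empty clusters. Let $J^\star$ be their cost. Let $\Delta>0$ be the smallest excess cost of a non-optimal partition into at most $K$ clusters.

Translate the data so that one centroid of an optimal partition is the origin. Embed them, by a linear isometry, in the hyperplane $\mathbf 1^\perp\subset\mathbb R^M$, where $M$ is their dimension plus one. Put $y_N=0$.

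> **Proposed instance.** For $\omega,\varepsilon,\delta>0$, let
> $$a=\frac{\mathbf 1}{\sqrt M},\qquad \nu=\sqrt{N-1+\omega^2},\qquad b=\frac{(1,\dots,1,\omega)^\top}{\nu}\in\mathbb R^N,$$
> and let $X$ have the columns
> $$x_j=\frac{\sqrt{\mu_w\mu_h}}{\varepsilon\delta^2}\,b_j\,(a+\delta y_j),\qquad j=1,\dots,N.\tag{3}$$

For small $\delta$ this matrix is positive. Its first $N-1$ columns are a scaled copy of the data with a large constant baseline. The last column is a constant vector.

**Proposition 1.** *Suppose that $\varepsilon\nu<\Delta/N$. For all sufficiently small $\delta$, every global minimizer of (1) assigns every sample to a cluster, and induces an optimal K-means partition of $y_1,\dots,y_{N-1}$.*

The proof is in Appendix A. The hypothesis holds for any fixed $\omega$ when $\varepsilon$ is small. It also holds for $\varepsilon=\omega^{-3/2}$ when $\omega$ is large.

## III. Collapse of the Non-Convex Penalty Method

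Throughout this section, the data set and the parameters $K,\mu_w,\mu_h,\rho_1,\gamma,\theta_1,\theta_2$ are arbitrary and fixed, and $X$ is given by (3).

### A. Smooth NCP Method

**Theorem 1.**

*(a) There is $\omega_0$ with the following property. For every $\omega\ge\omega_0$ and $\varepsilon=\omega^{-3/2}$, there is $\delta_0>0$ such that, for $\delta\le\delta_0$, every SNCP run whose first output is a local minimizer of (2) collapses.*

*(b) For every $\omega,\varepsilon>0$, there is $\delta_0>0$ such that, for $\delta\le\delta_0$, every SNCP run whose first output is a global minimizer of (2) collapses.*

Local minimality is the hypothesis under which [1, Theorem 1] asserts exactness of the smooth penalty. Some hypothesis beyond stationarity is needed here: if all $K$ components start out identical, PALM keeps them identical, and no row can dominate.

### B. Non-smooth NCP Method

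**Theorem 2.** *Let $\omega>0$ be a non-integer and let $\varepsilon>0$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, every NSNCP run collapses, whatever its initial point.*

Take $\omega$ large and non-integer, $\varepsilon=\omega^{-3/2}$, and $\delta$ small. Then Proposition 1 and both theorems hold on the same matrix.

**Corollary 1.** *For all $\kappa>1$ and $q\ge1$, there is a positive matrix $X$ with an exact ONMF factorization, having $K-1$ clusters of size $q$ and one of size $q+1$, with the following property. Every NSNCP run ends with at most one cluster, and with $F$ at least $\kappa$ times the optimal value of (1). The same holds for every SNCP run whose first output is a global minimizer of (2).*

The proof is in Appendix A.

**Remark 1 (The role of the gradual increase).** In the setting of Proposition 1, a global minimizer of (1) is stationary for (2) once $\rho$ is large enough. Indeed, the gradient of the penalty vanishes on the support of $H$ and is positive elsewhere. Thus a large penalty would retain the optimal clustering, and it is the early stages that discard it.

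**Remark 2 (Scope).** The initial penalty is fixed before $\delta$ is chosen, and we give no explicit value of $\delta_0$. We assume $\mu_w,\mu_h>0$, which supplies the coercivity used in the convergence proofs of [1]. The main experiments in [1] take $\mu_w=0$ and stop PALM at a tolerance, and our theorems do not cover such runs. When $\mu_w=0<\mu_h$, rescaling to $(\alpha W,H/\alpha)$ shows that (2) has no stationary point with $H\neq0$; compare [11, Proposition 1].

## IV. Following a Run

### A. Normalization and Optimality Conditions

Put $\mu=\varepsilon\delta^2$ and $Z=[b_1y_1,\dots,b_Ny_N]$. Divide $X$, $W$ and $H$ by $\sqrt{\mu_w\mu_h}/\mu$, $\sqrt{\mu_h/\mu}$ and $\sqrt{\mu_w/\mu}$, respectively, and keep their names. From now on,

$$X=ab^\top+\delta Z,\qquad \|a\|=\|b\|=1,\qquad a^\top Z=0,$$

and $\delta$ is small enough that $X>0$ and $\|X\|\le2$. With $R=X-WH$, the objective of (2) becomes a positive multiple of

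$$
E_\lambda=\frac{\|R\|^2}{\mu}+\Psi_\lambda,\qquad \Psi_\lambda=\frac12\|W\|^2+\frac12\|H\|^2+\lambda P_v(H),\tag{4}
$$

where

$$
\lambda=\frac{\rho}{\mu_h}\ \ \text{(SNCP)},\qquad \lambda=\frac{\rho}{\mu_h}\sqrt{\frac{\mu}{\mu_w}}\ \ \text{(NSNCP)}.\tag{5}
$$

For SNCP, let $G=(\mathbf 1\mathbf 1^\top-I)H$. For NSNCP, choose a *labeling* $\ell(j)\in\arg\max_kH_{kj}$, and let $G$ have the columns $\mathbf 1-e_{\ell(j)}$. In both cases $G\ge0$ and $\langle G,H\rangle=vP_v(H)$.

The normalization maps PALM to PALM for $\mu E_\lambda$, with the same $\theta_1,\theta_2$. With $R^\circ=X-WH_+$, one iteration is

$$
H_+=\Big[H+\frac{2W^\top R-\mu H-\mu\lambda G}{\tau_h}\Big]^+,\qquad
W_+=\Big[W+\frac{2R^\circ H_+^\top-\mu W}{\tau_w}\Big]^+.\tag{6}
$$

For NSNCP, the labels in (6) are those of $H+(2W^\top R-\mu H)/\tau_h$ [1, Proposition 2]. The step size rule gives $\tau_h\ge\|w_1\|^2$ and $\tau_w\ge\|H_+^\top e_1\|^2$. By the descent lemma [4], neither half-step increases $E_\lambda$, and the new value $E_{\lambda,+}$ satisfies

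$$
\mu(E_\lambda-E_{\lambda,+})\ge\frac{1-\theta_1^{-1}}2\big(\tau_h\|H_+-H\|^2+\tau_w\|W_+-W\|^2\big).\tag{7}
$$

A stationary point satisfies

$$
2RH^\top\le\mu W,\qquad 2W^\top R\le\mu(H+\lambda G),\tag{8}
$$

with equality on the supports of $W$ and $H$, respectively. For NSNCP this holds for every labeling, because $\langle G,\cdot\rangle$ majorizes $P_1$ and agrees with it at $H$.

For a $K\times K$ matrix $A$, the direction $(-WA,AH)$ leaves $WH$ unchanged to first order. If this direction is feasible at a stationary point, then

$$
\langle H+\lambda G,AH\rangle\ge\langle W,WA\rangle.\tag{9}
$$

The choices $A=\pm e_ke_k^\top$ and $A=e_ie_k^\top$ give

$$
\|w_k\|^2=\|\tilde h_k\|^2+\lambda\langle\tilde g_k,\tilde h_k\rangle,\tag{10}
$$

$$
\langle\tilde h_i+\lambda\tilde g_i,\tilde h_k\rangle\ge\langle w_i,w_k\rangle\qquad\text{if }w_k>0.\tag{11}
$$

If also $\tilde h_i>0$, then $A=-e_ie_k^\top$ is allowed, and (11) is an equality.

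We write $t=W^\top a\geq0$ and $W'=W-at^\top$. The *one-cluster points* are $(ae_i^\top,e_ib^\top)$, for $i=1,\dots,K$.

### B. The Early Stages

The parameters $\omega,\varepsilon$ are fixed unless stated otherwise. The first two lemmas are proved in Appendix B.

**Lemma 1.** *Every stationary point satisfies*

$$
\|H\|^2\le2K,\qquad \|W'\|^2\le\frac{\|Z\|^2}{2\varepsilon},\qquad \|W'H\|\le\delta\|Z\|.\tag{12}
$$

*For each $\bar\lambda$ there is $E_0$ such that, for all small $\delta$ and all $\lambda\le\bar\lambda$, every non-zero stationary point has $E_\lambda\le E_0$.*

**Lemma 2.** *Let $\delta_n\to0$ and $\lambda_n\to\lambda\in[0,\infty)$. Suppose that corresponding non-zero stationary points converge to $(W,H)$, with $G_n\to G$. Then $W=at^\top$ and $H^\top t=b$. The sets $\{k:t_k>0\}$ and $\{k:\tilde h_k\ne0\}$ coincide. Calling this set $\mathcal I$, we have*

$$
\langle\tilde h_i+\lambda\tilde g_i,\tilde h_k\rangle\ge t_it_k\qquad(i,k\in\mathcal I),\tag{13}
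$$

*with equality for $i=k$. If $|\mathcal I|=1$, then $(W,H)$ is a one-cluster point.*

The next two lemmas exclude $|\mathcal I|\ge2$. They are proved in Appendix C.

**Lemma 3 (SNCP).** *Fix $\lambda>0$.*

*(a) If $\omega$ is large enough and $\varepsilon=\omega^{-3/2}$, then every limit of non-zero local minimizers as $\delta\to0$ is a one-cluster point.*

*(b) For any $\omega,\varepsilon>0$, every limit of global minimizers as $\delta\to0$ is a one-cluster point.*

**Lemma 4 (NSNCP).** *Let $\omega$ be a non-integer. There is $\lambda_\star>0$ such that, for all small $\delta$ and all $0<\lambda\le\lambda_\star$, every non-zero stationary point has a dominating row. If $\delta_n\to0$ and $\lambda_n\le\lambda_\star$ has a positive limit, then every limit of such points is a one-cluster point.*

### C. The Later Stages

Separate the first component from the others:

$$
W=[w,\ U],\qquad H=\begin{bmatrix}h^\top\\ V\end{bmatrix},\qquad S=\|U\|^2+\|V\|^2.
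$$

The following lemmas are proved in Appendices D and E. They hold for both penalties.

**Lemma 5 (Bounded penalty).** *Fix $E_0$ and $0<\lambda_-\le\Lambda$. There are $s_1,\delta_1>0$ such that the following holds for $\delta\le\delta_1$. Suppose that a stage with $\lambda\in[\lambda_-,\Lambda]$ ends with $E_\lambda\le E_0$ and $S\le s_1$. Then this stage, and every later stage with $\lambda\le\Lambda$, ends with row 1 dominating and $E_\lambda\le E_0+1$.*

**Lemma 6 (Large penalty).** *There is $E_1$ such that, for every $\bar E$, there are $\Lambda_1,\delta_2,C_\star>0$ with the following property. Suppose that $\delta\le\delta_2$, and that a stage with $\lambda\ge\Lambda_1$ starts with row 1 dominating and $E_\lambda\le\bar E$. Then it ends with row 1 dominating and $E_\lambda\le E_1$. If also $\lambda>C_\star/\delta$, its output is feasible for (1).*

**Proof of Theorems 1 and 2.** Choose $\omega_0$ by Lemma 3(a) with $\lambda=\rho_1/\mu_h$. If one of the statements fails, there are $\delta_n\to0$ and corresponding runs that satisfy its hypothesis but do not collapse. We select an entry stage in each run.

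For SNCP, take the first stage. Its output is non-zero, since otherwise the run would collapse.

For NSNCP, (5) shows that the first stage has $\lambda\le\lambda_\star$ for large $n$. By Lemma 4, a run that stops while $\lambda\le\lambda_\star$ collapses. Take therefore the last stage with $\lambda\le\lambda_\star$. It has $\lambda>\lambda_\star/\gamma$, its output is non-zero, and all outputs up to it have a dominating row.

In both cases, the entry values of $\lambda$ lie in a fixed compact subset of $(0,\infty)$. By Lemma 1, the entry outputs satisfy $E_\lambda\le E_0$. By Lemmas 3 and 4, a subsequence of them converges to a one-cluster point. After renumbering the components, $S\to0$ along this subsequence.

Put $E_\star=\max\{E_0+1,E_1\}$. Take $\Lambda_1$ from Lemma 6 with $\bar E=\gamma E_\star$, and enlarge it to exceed the entry values of $\lambda$. For large $n$, apply Lemma 5 with $\Lambda=\gamma\Lambda_1$. It covers the run from the entry stage through the first stage with $\lambda\ge\Lambda_1$. Each of these stages ends with row 1 dominating and $E_\lambda\le E_\star$.

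Raising the penalty multiplies the objective by at most $\gamma$. So Lemma 6 shows inductively that every further stage also ends with row 1 dominating and $E_\lambda\le E_\star$. It also shows that the run stops, because otherwise $\lambda$ would eventually exceed $C_\star/\delta_n$. Thus the run collapses, a contradiction. ∎

## V. Conclusion

Every data set with at least $K$ distinct points can be turned into an instance on which model (1) finds an optimal K-means partition, while NSNCP finds at most one cluster from every initial point. SNCP fails as well if its first stage reaches a local minimum. A guarantee of clustering quality must therefore use more than separation and initialization. It could, for example, exclude nearly rank-one data, tie the initial penalty to the data, or restore the row normalization. We leave open which of these changes suffices, and how small $\delta$ must be in our construction.

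## Appendix A: Proofs of Proposition 1 and Corollary 1

We use the normalized objective $\|R\|^2+\frac\mu2(\|W\|^2+\|H\|^2)$. For a non-empty cluster $\mathcal C$, let $\sigma_{\mathcal C}$ be the largest singular value of the column submatrix $X_{\mathcal C}$. Its leading singular vectors are positive. For small $\delta$, the least cost of this cluster is therefore

$$
\min_{s\ge0}\big(\|X_{\mathcal C}\|^2-2\sigma_{\mathcal C}s+s^2+\mu s\big)=\|X_{\mathcal C}\|^2-(\sigma_{\mathcal C}-\mu/2)^2.
$$

Since $X_{\mathcal C}^\top X_{\mathcal C}=b_{\mathcal C}b_{\mathcal C}^\top+\delta^2Z_{\mathcal C}^\top Z_{\mathcal C}$, perturbation of a simple eigenvalue gives

$$\sigma_{\mathcal C}^2=\|b_{\mathcal C}\|^2+\delta^2\frac{\|Z_{\mathcal C}b_{\mathcal C}\|^2}{\|b_{\mathcal C}\|^2}+O(\delta^4).$$

Thus the cost divided by $\delta^2$ tends to

$$
\min_{y}\sum_{j\in\mathcal C}b_j^2\|y_j-y\|^2+\varepsilon\|b_{\mathcal C}\|.\tag{14}
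$$

The optimal value is $O(\delta^2)$, whereas leaving sample $j$ unassigned costs at least $b_j^2$. So a global minimizer assigns every sample.

Take the optimal K-means partition chosen in Section II-B, and add sample $N$ to the cluster centered at the origin. The sum of (14) over the clusters is at most

$$J^\star/\nu^2+\varepsilon\mathbf 1^\top b\le J^\star/\nu^2+\varepsilon+\varepsilon N/\nu.$$

For a partition that is not optimal on the first $N-1$ samples, the sum is at least $(J^\star+\Delta)/\nu^2+\varepsilon$. This is strictly larger when $\varepsilon\nu<\Delta/N$. There are finitely many partitions, so Proposition 1 follows.

For Corollary 1, take $K$ distinct points, each repeated $q$ times, and $\omega=1/2$. The columns of $X$ lie on $K$ rays, so $X$ has an exact ONMF factorization. By (14), the optimal value is at most $\delta^2(\varepsilon\sqrt K+o(1))$.

A collapsing run ends with a product of rank at most one. Its objective is at least

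$$\|X\|^2-\sigma_{\{1,\dots,N\}}^2=\delta^2(J_1+o(1)),\qquad J_1=\min_y\sum_jb_j^2\|y_j-y\|^2>0.$$

Choose $\varepsilon<J_1/(\kappa\sqrt K)$ and then $\delta$ small, and apply Theorems 1(b) and 2. ∎

## Appendix B: Proofs of Lemmas 1 and 2

Below, $c$ and $C$ denote positive constants that do not depend on $\delta$. Their values may change from line to line.

**Proof of Lemma 1.** By (8), $2\langle R,WH\rangle=\mu\|W\|^2\ge0$, so $\|WH\|\le\|X\|\le2$. By (10) and non-negativity,

$$\|\tilde h_k\|^2\le\|w_k\|\|\tilde h_k\|\le\|WH\|\le2.$$

The direction $(-W',0)$ is feasible, since $W-W'=at^\top\ge0$. Hence

$$
\mu\|W'\|^2\le2\langle R,W'H\rangle=2\langle\delta Z-W'H,W'H\rangle\le\tfrac12\delta^2\|Z\|^2.
$$

This gives the second bound in (12). The non-negativity of the inner product gives the third.

Now let $\lambda\le\bar\lambda$. Then $G$ is bounded, and so is $W$ by (10). It remains to prove that $\|R\|=O(\delta)$ at a non-zero stationary point.

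Put $u_j=t^\top h_j$. By (12), the vectors $Wh_j$ and $r_j$ differ from $u_ja$ and $(b_j-u_j)a$ by $O(\delta)$ terms orthogonal to $a$. By (8),

$$2\langle Wh_j,r_j\rangle=\mu\langle h_j,h_j+\lambda g_j\rangle=O(\delta^2).$$

Thus $u_j(b_j-u_j)=O(\delta^2)$. If $u_j\ge b_j/2$ for all $j$, we are done.

Otherwise $r_j\ge c\mathbf 1$ for some $j$, and (8) gives $\|w_i\|=O(\mu)$ for all $i$. Then every entry of $R$ is at least $c$. Let $H_{ij}$ be a largest entry of $H$. It is positive, since $H=0$ would force $W=0$ by (10). We have $G_{ij}\le KH_{ij}$, choosing $\ell(j)=i$ for NSNCP. Hence (8) and (10) yield

$$2c\|w_i\|\le\mu(1+\bar\lambda K)H_{ij}\le\mu(1+\bar\lambda K)\|w_i\|.$$

Since $w_i\neq0$, this is impossible for small $\delta$. ∎

**Proof of Lemma 2.** Lemma 1 gives $WH=ab^\top$, so $H^\top t=b$. Identity (10) passes to the limit and shows that $w_k=0$ exactly when $\tilde h_k=0$.

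Put $p=Hb$ and $H'=H-pb^\top$. Then $p_k>0$ on $\mathcal I$, and

$$Wp=a,\qquad t^\top p=1,\qquad WH'=0.$$

So the range $\mathcal L$ of $H'$ lies in $\ker W\subset t^\perp$. Choose a complement $\mathcal T$ of $\mathcal L$ in $t^\perp$. Let $\Pi_{\mathcal L}$ and $\Pi_{\mathcal T}$ be the projections associated with $\mathbb R^K=\mathcal L\oplus\mathcal T\oplus\mathbb Rp$. Then

$$
\Pi_{\mathcal L}H=H',\qquad \Pi_{\mathcal T}H=0,\qquad W\Pi_{\mathcal L}=0,\qquad W\Pi_{\mathcal T}=W'.
$$

The last identity holds because $W'$ vanishes on $\mathcal L$ and on $p$, and agrees with $W$ on $\mathcal T$.

Let $o=\sum_{k\notin\mathcal I}e_k$. For $\eta>0$, set $A=\Pi_{\mathcal T}+\eta(ot^\top-po^\top-\Pi_{\mathcal L})$. Then

$$
AH=\eta(ob^\top-H'),\qquad -WA=\eta ao^\top-W'.
$$

At a zero entry $(k,j)$ of $H$, the first matrix equals $\eta(o_k+p_k)b_j>0$. At a zero entry $(m,k)$ of $W$, the second equals $(\eta o_k+t_k)a_m>0$. These inequalities are strict, so $(-W_nA,AH_n)$ is feasible at the $n$th stationary point for large $n$.

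Apply (9), let $n\to\infty$, and then let $\eta\to0$. We obtain $0\ge\langle W,W'\rangle=\|W'\|^2$. Thus $W=at^\top$.

For $k\in\mathcal I$, the $k$th column of $W_n$ is now positive for large $n$, so (10) and (11) give (13). If $\mathcal I=\{i\}$, then $t_i\tilde h_i=b$ and $\tilde g_i=0$. Hence $t_i=\|\tilde h_i\|=1$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Proof of Lemma 3(a).** Suppose that, along a sequence $\omega\to\infty$, there are limits with $|\mathcal I|\ge2$. We may assume that $\mathcal I$ is the same for all of them. Put $m=|\mathcal I|$.

*Step 1: The limit as $\omega\to\infty$.* Let $B=HH^\top$. The left side of (13) equals $(1-\lambda)B_{ik}+\lambda\sum_lB_{lk}$. Subtracting the equality for $(k,k)$ gives

$$(1-\lambda)(B_{ik}-B_{kk})\ge t_k(t_i-t_k).$$

By (10), $0\le B_{ik}\le t_it_k$. The left side above is thus at most $(\lambda-1)t_k^2$ if $\lambda\ge1$, and at most $(1-\lambda)t_it_k$ if $\lambda<1$. Hence $t_k\ge\min\{\lambda,1/\lambda\}\,t_i$ for $i,k\in\mathcal I$.

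Also $1=\|H^\top t\|\le\|t\|^2$, and (10) and (12) bound $t$ and $H$ independently of $\omega$. So the entries of $t$ on $\mathcal I$ stay between positive constants. Since $t_kH_{kj}\le b_j$, the first $N-1$ columns of $H$ tend to zero.

Along a subsequence, let $t\to\bar t$ and $h_N\to\bar h$. Both limits are positive on $\mathcal I$, by (10). In the limit, (13) gives

$$
\bar t_i^2=\bar h_i\big((1-\lambda)\bar h_i+\lambda\mathbf 1^\top\bar h\big),\qquad \bar t_i^2\,\bar h_k/\bar h_i\ge\bar t_i\bar t_k.
$$

The inequalities force $\bar t_i/\bar h_i$ to be constant on $\mathcal I$. The equalities then force $\bar h_i$ to be a constant $\chi>0$, with $\bar t_i^2=\chi^2(1-\lambda+\lambda m)$.

*Step 2: A feasible curve.* Fix $\omega$ and distinct $i,k\in\mathcal I$. Consider a local minimizer $(W,H)$, with $\delta>0$, close to the limit for this $\omega$. Let $D=D(s)$ be diagonal, with entries $e^s$ at $i$, $e^{-s}$ at $k$, and $1$ elsewhere. Define

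$$
W(s)=a(Dt)^\top+W'D^{-1},\qquad h_j(s)=c_j(s)Dh_j,\qquad c_j(s)=\frac{t^\top h_j}{t^\top D^2h_j}.
$$

Only columns $i$ and $k$ of $W$ change, and they are positive. So the curve is feasible for small $s$ of either sign.

The function $1/c_j$ is a convex combination of $1$, $e^{2s}$ and $e^{-2s}$. Hence $|c_j'(0)|\le2$ and $|c_j''(0)|\le8$. Moreover,

$$W(s)h_j(s)=(t^\top h_j)a+c_j(s)W'h_j.$$

Up to a constant, $\|R\|^2$ along the curve is therefore $\sum_j\|\delta z_j-c_j(s)W'h_j\|^2$. By (12), its second derivative at zero is at most $40\delta^2\|Z\|^2$. Local minimality implies

$$
\frac{d^2}{ds^2}\Psi_\lambda(W(s),H(s))\Big|_{s=0}\ge-\frac{40\|Z\|^2}{\varepsilon}.\tag{15}
$$

*Step 3: Negative curvature.* In (15), let $\delta\to0$ and then $\omega\to\infty$. The right side tends to zero, since $\|Z\|^2=O(\omega^{-2})$. On the left, $W'$ vanishes in the first limit. The first $N-1$ columns contribute $O(\sum_{j<N}\|h_j\|^2)$, which vanishes in the second.

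With $u=m-2+2\cosh2s$, the left side thus tends to $\psi''(0)$, where

$$
\psi(s)=\frac{\chi^2}2\left[(1-\lambda+\lambda m)u+\frac{m^2}{u^2}\Big((1-\lambda)u+\lambda(m-2+2\cosh s)^2\Big)\right].
$$

Using $u=m+4s^2+O(s^4)$, the coefficient of $s^2$ in $\psi$ is

$$
\frac{\chi^2}2\big[4(1-\lambda+\lambda m)-8(1-\lambda+\lambda m)+4(1-\lambda)+2\lambda m\big]=-\lambda m\chi^2<0.
$$

This contradicts (15). ∎

**Proof of Lemma 3(b).** Let $\hat W\hat H$ be the rank-$K$ truncated singular value decomposition of $X$, padded with zeros if necessary. Put the square root of each singular value in each factor. With suitable signs, $(\hat W,\hat H)\to(ae_1^\top,e_1b^\top)$ as $\delta\to0$.

Fix an orthogonal $Q$ with $q=Qe_1>0$. The pair $(\hat WQ^\top,Q\hat H)$ tends to $(aq^\top,qb^\top)$, so it is positive for small $\delta$. It has the smallest possible residual. Global minimizers are therefore non-zero for small $\delta$, and any limit $(W,H)$ of them satisfies

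$$\Psi_\lambda(W,H)\le1+\lambda P_2(qb^\top).$$

Letting $q\to e_1$ and using Lemma 2 gives

$$
1=\|H^\top t\|\le\|t\|\|H\|\le\tfrac12(\|t\|^2+\|H\|^2)\le1-\lambda P_2(H).
$$

Equality holds throughout. Thus $\|t\|=1$, $H=tb^\top$ and $P_2(H)=0$, so $t$ is a coordinate vector. ∎

**Proof of Lemma 4.** If $H$ has no dominating row, it has a non-constant labeling. So if the first claim fails, there are non-zero stationary points with $\delta_n\to0$ and $0<\lambda_n\to0$ that share a non-constant labeling $\ell$. By Lemma 1, we may assume that they converge.

At $\lambda=0$, (13) reads $\langle\tilde h_i,\tilde h_k\rangle\ge\|\tilde h_i\|\|\tilde h_k\|$. The rows of the limit are therefore parallel, and $H=pb^\top$ for some $p\ge0$. Every label that occurs maximizes $p$.

Let $i=\ell(N)$, and let $k\ne i$ be another label that occurs. Then $p_i=p_k>0$, so components $i$ and $k$ of both factors are positive for large $n$. Hence (11) is an equality for both $(i,k)$ and $(k,i)$.

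Subtract these equalities and divide by $\lambda_n$. This gives $\langle\tilde g_i,\tilde h_k\rangle=\langle\tilde g_k,\tilde h_i\rangle$ for large $n$. In the limit,

$$\sum_{\ell(j)=i}b_j=\sum_{\ell(j)=k}b_j.$$

After multiplication by $\nu$, the left side is $\omega$ plus an integer and the right side is an integer. This contradiction proves the first claim.

For the second claim, pass to a subsequence on which the same row $i$ dominates. In the limit, $i\in\mathcal I$, $\tilde g_i=0$, and $\tilde g_k=\mathbf 1$ for $k\ne i$. Suppose that $k\in\mathcal I\setminus\{i\}$. Since $\lambda>0$, (10) gives $t_i=\|\tilde h_i\|$ and $t_k>\|\tilde h_k\|$. Then (13) contradicts the Cauchy–Schwarz inequality. Hence $|\mathcal I|=1$. ∎

## Appendix D: Proof of Lemma 5

Constants may now depend on $E_0,\lambda_-,\Lambda,\theta_1,\theta_2$. Consider an iterate with

$$\lambda\in[\lambda_-,\Lambda],\qquad E_\lambda\le E_0+1,\qquad S\le s_0.\tag{16}$$

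Here $s_0\le1$ is a small constant. The other constants remain valid when $s_0$ is decreased.

The factors are bounded, $R$ and $R^\circ$ are $O(\delta)$, and

$$wh^\top=ab^\top+O(\delta+\|U\|\|V\|).\tag{17}$$

For small $s_0$ and $\delta$, all entries of $w$ and $h$ are therefore at least $c$, and row 1 dominates by a constant margin. The numbers $\tau_h,\tau_w$ lie between positive constants, and the steps in (6) are $O(\delta)$. In particular, the first component stays positive, and all NSNCP labels in (6) equal 1.

Write $d=\|H_+-H\|+\|W_+-W\|$ and $\xi=\sqrt\delta+\|U\|\|V\|$.

*Step 1: The step length controls the full gradient.* From (6), and since $R^\circ H_+^\top=RH^\top+O(d)$,

$$
2W^\top R=-N_h+O(d+\mu),\qquad 2RH^\top=-N_w+O(d+\mu).
$$

Here $N_h,N_w\ge0$ come from the projections. The first row of $N_h$ and the first column of $N_w$ vanish. Hence $w^\top R$ and $Rh$ are $O(d+\mu)$.

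Multiply the first identity by $h$ on the right, and the second by $w^\top$ on the left. This shows that $N_hh$ and $w^\top N_w$ are $O(d+\mu)$. Since $h,w\ge c\mathbf 1$, the same bound holds for $N_h$ and $N_w$. Thus

$$\|W^\top R\|+\|RH^\top\|\le C(d+\mu).\tag{18}$$

*Step 2: The effect of the residual on the weak components.* We claim that

$$|\langle R,UV\rangle|\le C\xi(d+\mu).\tag{19}$$

Let $Q_w$ and $Q_h$ be the orthogonal projections onto $w^\perp$ and $h^\perp$. Put $\hat U=Q_wU$ and $\hat V=VQ_h$. Since $w^\top R$ and $Rh$ are $O(d+\mu)$,

$$\langle R,UV\rangle=\langle R,\hat U\hat V\rangle+O\big(\|U\|\|V\|(d+\mu)\big).$$

By (17), both $Q_wa$ and $Q_hb$ are $O(\delta+\|U\|\|V\|)$. Hence

$$\hat U\hat V=Q_wWHQ_h=Q_wab^\top Q_h+O(\delta)=O(\xi^2).$$

Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $\hat U$ with singular value at least $\xi$. Then

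$$\|\hat U(I-\Pi)\|\le\sqrt K\,\xi,\qquad \|\Pi\hat V\|\le\|\hat U\hat V\|/\xi\le C\xi.$$

Now write

$$\langle R,\hat U\hat V\rangle=\langle\hat U^\top R,\Pi\hat V\rangle+\langle R\hat V^\top,\hat U(I-\Pi)\rangle.$$

By (18), $\hat U^\top R$ and $R\hat V^\top$ are $O(d+\mu)$. This proves (19).

*Step 3: A potential function.* Apply $\|[x+y]^+\|^2\le\|x\|^2+2\langle x,y\rangle+\|y\|^2$ to the updates of $V$ and $U$. For both penalties, $G_{kj}\ge c$ when $k\ne1$. Using (18), we get

$$
\begin{aligned}
\|V_+\|^2&\le\|V\|^2+\frac2{\tau_h}\big(2\langle R,UV\rangle-c\mu\lambda_-\|V\|\big)+C(d^2+\mu^2),\\
\|U_+\|^2&\le\|U\|^2+\frac2{\tau_w}\big(2\langle R^\circ,UV_+\rangle-\mu\|U\|^2\big)+C(d^2+\mu^2).
\end{aligned}
$$

The two inner products differ by

$$\langle R^\circ-R,UV_+\rangle+\langle R,U(V_+-V)\rangle=O(\xi d+d^2).$$

Together with (19), this gives

$$S_+\le S-c\mu(\|U\|^2+\|V\|)+C\xi(d+\mu)+C(d^2+\mu^2).$$

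Choose $s_0$ so that $C\mu\|U\|\|V\|\le\frac c2\mu\|V\|$. Since $\|V\|\ge\|V\|^2$, $\xi\le S+\sqrt\delta$ and $\mu\le\sqrt\delta$, we obtain, with new constants,

$$S_+\le(1-c\mu)S+C\mu\sqrt\delta+C(S+\sqrt\delta)d+Cd^2.$$

Next use $Cd\le\frac c2\mu+C^2d^2/(2c\mu)$ and $d^2\le\sqrt\delta\,d^2/\mu$. For some constants $c_1>0$ and $C_1\ge1$,

$$S_+\le(1-c_1\mu)S+c_1\mu\,C_1\sqrt\delta+C(S+\sqrt\delta)\frac{d^2}\mu.$$

Put $\hat S=\max\{S,C_1\sqrt\delta\}$. For small $\delta$, the first two terms sum to at most $\hat S$. So $\hat S_+\le\hat S(1+Cd^2/\mu)$. By (7), $d^2/\mu\le C(E_\lambda-E_{\lambda,+})$. Hence, for some $C_2$, every iteration that starts in (16) satisfies

$$\hat S_+\,e^{C_2E_{\lambda,+}}\le\hat S\,e^{C_2E_\lambda}.\tag{20}$$

*Step 4: Induction along the run.* Let

$$\bar s=\max\{s_1,C_1\sqrt{\delta_1}\}\,e^{C_2(E_0+1)}.$$

In the region (16), $P_v(H)\le C_3\sqrt S$ for a constant $C_3$. Choose $s_1,\delta_1$ so that $\bar s\le s_0$ and $C_3\Lambda\sqrt{\bar s}\le1$.

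Suppose that $\hat S\le\bar s$ and $E_\lambda\le E_0+1$ have held from the given output up to the present point. The objective increases only when $\lambda$ is raised. All such increases, including one made at the present point, total at most $C_3\Lambda\sqrt{\bar s}\le1$. So the bound $E_\lambda\le E_0+1$ persists.

Since $E_\lambda\ge0$, the total decrease over all PALM iterations so far, including the next one, is at most $E_0+1$. Multiplying the inequalities (20) shows that $\hat S\le\bar s$ also holds after the next iteration.

Both bounds pass to the limit at the end of a stage. Thus (16) holds for as long as $\lambda\le\Lambda$, and row 1 dominates throughout. ∎

## Appendix E: Proof of Lemma 6

Here $c$ and $C$ may depend on $\bar E$, but not on $\lambda$ or $\delta$. We take $\Lambda_1$ large and $\delta_2$ small.

*Step 1: Row 1 keeps dominating.* Every iterate has $E_\lambda\le\bar E$. So the factors are bounded, $\|R\|\le C\delta$, and $P_v(H)\le\bar E/\lambda$. It follows that each column of $H$ has an entry of size at least $c$, while its other entries sum to at most $C/\lambda$. If row 1 dominates, then

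$$h\ge c\mathbf 1,\qquad \|V\|\le C/\lambda,\qquad w\ge c\mathbf 1.\tag{21}$$

The last bound follows from $wh^\top=ab^\top+O(\delta+1/\lambda)$.

In particular, $\tau_h\ge c$. Since $H,G\ge0$, update (6) increases each entry of $V$ by at most $C\delta$. Thus no entry of $V_+$ can be the large entry of its column, and row 1 still dominates. By induction, (21) holds at every iterate and at the output.

*Step 2: A bound independent of $\bar E$.* Consider the output, which is stationary. We have $\tilde g_1=0$ for NSNCP and $\tilde g_1=V^\top\mathbf 1$ for SNCP. In both cases $\lambda\|\tilde g_1\|\le C$.

Let $k\ne1$. If $w_k>0$, then (11) and (21) give

$$c\|w_k\|\le\langle w,w_k\rangle\le\langle h+\lambda\tilde g_1,\tilde h_k\rangle\le C/\lambda,$$

so $\|w_k\|\le1$. If $w_k=t_ka+w_k'$ has a zero entry, then $t_k\le\sqrt M\|w_k'\|$. By (12), the two cases give

$$\|U\|^2\le K+\frac{(M+1)\|Z\|^2}{2\varepsilon}.$$

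For both penalties, $\langle\tilde g_1,h\rangle\le\sum_{k\ne1}\langle\tilde g_k,\tilde h_k\rangle$. So (10) yields

$$\|w\|^2\le\|h\|^2+\|U\|^2,\qquad v\lambda P_v(H)=\|W\|^2-\|H\|^2.$$

Together with $\|H\|^2\le2K$, this bounds $\Psi_\lambda$ independently of $\bar E$.

It remains to bound the residual. Its part orthogonal to $a$ is $\delta Z-W'H$, which has norm at most $2\delta\|Z\|$. By (8), $2R^\top w=\mu(h+\lambda\tilde g_1)$, which has norm at most $C\mu$. Since $w\ge c\mathbf 1$, we have $t_1\ge c$ and $\|w-t_1a\|\le\|w\|\le\sqrt M\,t_1$. Hence

$$\|R^\top a\|\le C\mu+2\sqrt M\,\delta\|Z\|.$$

For small $\delta$, it follows that

$$\|R\|^2/\mu\le(8M+4)\|Z\|^2/\varepsilon+1.$$

This proves $E_\lambda\le E_1$, with $E_1$ independent of $\bar E$.

*Step 3: Feasibility.* Suppose that the output has $H_{kj}>0$ for some $k\ne1$. Then $G_{kj}\ge c$, and equality in (8) gives

$$c\mu\lambda\le2w_k^\top r_j\le C\delta.$$

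Since $\mu=\varepsilon\delta^2$, this forces $\lambda\le C_\star/\delta$ for a constant $C_\star$. ∎
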